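\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hel}{\mathcal{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\begin{document}
\title{\textbf{Minimax density estimation under multiplicative measurement errors shared within groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a density $f_X$ at a point from $Y_{ij}=X_{ij}U_i$, where the $X_{ij}$ are i.i.d.\ and the $m$ observations in each of $n$ known, independent groups share one error $U_i$. The density is locally H\"older of order $s>1/2$, with one positive and one negative moment bounded. The error law is known and ordinary smooth of order $\kappa$, with a single singular point subject to a regularity condition; all beta laws are covered. We determine the minimax mean square error up to constants, simultaneously for all $n$ and $m$. Let $N=nm$. For beta errors, moderately growing groups improve the classical rate $N^{-2s/(2s+2\kappa+1)}$ to $(Nm^{\kappa/2})^{-2s/(2s+2\kappa+1)}$. For uniform errors and $s\ge1$, groups of size $N^{2/(2s+1)}$ give $N^{-2s/(2s+1)}$, the rate for $N$ observations with no error at all. The usual Mellin estimator attains neither improvement. Moreover, two error laws whose Mellin transforms have the same modulus can have different minimax exponents.
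\end{abstract}

\noindent\textbf{Key words:} Density estimation; multiplicative errors; dependent errors; grouped data; minimax rates.

\section{Introduction}

Let $X_{ij}$, $1\le i\le n$, $1\le j\le m$, be independent positive random variables with a common unknown density $f_X$. We want to estimate $f_X(x)$ at a given $x>0$ from
\begin{equation}
Y_{ij}=X_{ij}U_i,\qquad i=1,\ldots,n,\quad j=1,\ldots,m. \label{model}
\end{equation}
The errors $U_1,\ldots,U_n$ are positive, i.i.d.\ with known density $g$, and independent of the $X_{ij}$. Thus the $N=nm$ observations fall into $n$ known groups, and each group is multiplied by one error. This happens when a batch of specimens is measured with one calibration, or when one scrambling factor is applied to a group of survey responses.

For $m=1$, model \eqref{model} is ordinary multiplicative deconvolution. Uniform errors on $[0,1]$ give the multiplicative censoring model of Vardi \cite{Vardi}, and Comte and Dion \cite{CD} treat uniform errors on an interval around $1$. Mellin transform estimators were developed by Belomestny and Goldenshluger \cite{BG} and by Brenner Miguel, Comte and Johannes \cite{BCJ}. If $f_X$ has smoothness $s$ and the Mellin transform of $g$ decays like $|t|^{-\kappa}$, then under regularity conditions the optimal mean square error is $N^{-2s/(2s+2\kappa+1)}$, as in the additive theory of Fan \cite{Fan}.

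Work on dependent data has mostly asked when this rate survives; see \cite{CDT,Kulik} for dependent signals in the additive model. Trong, Ha and Hung \cite{THH} allow the multiplicative errors to be dependent too, motivated by data with dependence inside groups. They study the usual Mellin estimator under strong mixing and obtain the classical rate. Their lower bound is inherited from independent data. It therefore leaves open what can be achieved for a given dependent error process, and whether an estimator should exploit the dependence.

We answer these questions for \eqref{model}, the basic model of dependence inside groups. If the groups are listed one after another from a uniformly random starting position, the errors form a stationary $(m-1)$-dependent process. The range of dependence $m$ may vary freely with $n$. Our assumptions, stated in Section 2, are that $f_X$ is locally H\"older of order $s>1/2$ with a moment bound, and that $g$ is ordinary smooth with one singular point, placed at $1$. This point is either a power-type endpoint of the support, in which case we put $d=\kappa$, or an interior point of a law with finite Fisher information, in which case we put $d=1$. In both cases $\pr(|\ln U|\le u)\asymp u^d$ for small $u$. Define
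\begin{equation}
\begin{gathered}
\sigma=\min\{s,1\},\qquad L=\ln(e+nm^{1/2-s}),\qquad w=\max\{m^{-1/2},n^{-1/\kappa}\},\\
a=(n\J)^{-1/2},\qquad
\J=\begin{cases}1+\int_w^1u^{\kappa-3}\,du&\text{in the endpoint case},\\ 1&\text{in the interior case}.\end{cases}
\end{gathered}\label{quant}
\end{equation}
We prove that, uniformly in $n,m\ge1$, the minimax mean square error is of order $\psi_{n,m}^2$, where
\begin{equation}
\psi_{n,m}=a^{\sigma}+N^{-\frac{s}{2s+1}}+\min\Big\{(mL)^{-\frac s2},\ (Nm^{d/2})^{-\frac{s}{2s+2\kappa+1}}\Big\}. \label{rate}
\end{equation}

Each term has a meaning. The first is the cost of finding the overall scale of $X$ from only $n$ errors. The second is the rate without errors. A group reveals its error up to a nearly normal disturbance of size $m^{-1/2}$, and removing that disturbance gives $(mL)^{-s/2}$. Finer details of $f_X$ are recovered from the few groups whose error lies within about $m^{-1/2}$ of the singular point. Discarding the other groups \emph{raises} the effective sample size from $N$ to $Nm^{d/2}$.

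Three consequences follow. First, when $m$ is a small positive power of $N$, shared errors give a polynomially faster rate than independent errors, and the estimator of \cite{BG,THH} misses this gain. Second, for uniform errors and $s\ge1$, a suitable group size removes the ill-posedness completely. Third, the modulus of the Mellin transform no longer determines the rate. For bounded $m$, formula \eqref{rate} reduces to the classical rate. We do not treat $s\le1/2$, dependent signals, or adaptation to unknown $s$.

The closest results we know are those of Bigot and Gadat \cite{BiG} and of Bigot, Gadat, Klein and Marteau \cite{BGKM}. They estimate a curve, or a Poisson intensity, from $n$ randomly shifted copies with a known shift law. The information in each copy is fixed, which corresponds to bounded $m$, and they find the classical deconvolution rate. Multi-reference alignment \cite{BNR,DFZ} treats shifted periodic signals in Gaussian noise, and a non-uniform shift law is known to help there \cite{Abbe}. Hoffmann and Trabs \cite{HT} find a passage between direct estimation and deconvolution in a different model.

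Several ingredients have precedents. Recovering a law from repeated measurements goes back to Kotlarski \cite{Kot}; see also \cite{LV,HY}. Giving more weight to less contaminated observations is the idea of heteroscedastic deconvolution \cite{DM}, although there the individual error laws are given, whereas ours must be inferred from the data. As $m\to\infty$, the quantity $a$ becomes the classical rate for a possibly non-regular location parameter \cite{IH}.

Section 2 constructs the estimator. Section 3 gives bounds for its components and a lower bound valid for every error law. Section 4 states the main results and Section 5 gives examples. The proofs are in Section 6.

\section{Construction of the estimators}

\subsection{Mellin transform and the class of densities}

Fix $x>0$, $r>1$, $s>1/2$, $\gamma>0$ and $A>0$, and let $l$ be the largest integer smaller than $s$. The class $\F$ consists of the densities $f_X$ that are $l$ times continuously differentiable on $[x/r,rx]$ and satisfy
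\[
\max_{0\le j\le l}|f_X^{(j)}(x_1)|\le A,\qquad |f_X^{(l)}(x_1)-f_X^{(l)}(x_2)|\le A|x_1-x_2|^{s-l},\qquad \E[X^\gamma+X^{-\gamma}]\le A
\]
for all $x_1,x_2\in[x/r,rx]$. This is a local H\"older class as in \cite{BG,THH}, with a moment bound added. The minimax risk in model \eqref{model} is
\[
R_{n,m}=\inf_{\wh f}\sup_{f_X\in\F}\E|\wh f(x)-f_X(x)|^2 .
\]
Constants $c,C$, and those implied by $\asymp$, may depend on $x,r,s,\gamma,A,g$ and the kernel, but never on $n$, $m$ or $f_X$.

We write $g^{mt}(t)=\E U^{\ii t}$ for the Mellin transform and $V^{ft}(t)=\int e^{\ii ty}V(y)\,dy$ for the Fourier transform. The symbol $*$ denotes additive convolution. Put
\[
\xi_{ij}=-\ln X_{ij},\qquad \eps_i=-\ln U_i,\qquad Z_{ij}=-\ln Y_{ij}=\xi_{ij}+\eps_i,\qquad y_0=-\ln x .
\]
Let $f$ and $q$ be the densities of $\xi$ and $\eps$, and let $\mu=\E\xi$. Then $f(y_0)=xf_X(x)$ and $q^{ft}(t)=g^{mt}(-t)$.

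Let $\M(z)=\E e^{z\xi}$. By the moment bound there is $c_0\in(0,\gamma/16]$, depending only on $A$ and $\gamma$, such that $|\M(z)-1|\le1/10$ for complex $|z|\le4c_0$. The function $\Lambda(z)=\ln\M(z)-\mu z$ is holomorphic there, with $\Lambda(0)=\Lambda'(0)=0$. Cauchy's estimate gives $|\Lambda''(z)|\le B:=c_0^{-2}$ for $|z|\le2c_0$.

\subsection{The proposed estimators}

Let $K$ be the kernel of Assumption A below and $K_T(y)=TK(Ty)$. Put $k=\lfloor m/5\rfloor$, and choose $m_0$ so that $4\sqrt m\le c_0k$ for all $m\ge m_0$. Suppose first that $m\ge m_0$ and $n\ge2$. Put $n_1=\lceil n/2\rceil$, $n_2=n-n_1$ and
\[
\bar Z_i=\frac1k\sum_{j=k+1}^{2k}Z_{ij}=\mu+\eps_i+\eta_i .
\]
The variable $\eta_i$ is centred and independent of $\eps_i$. Its characteristic function is $\Phi(t)=\exp\{k\Lambda(\ii t/k)\}$ for $|t|\le c_0k$.

\medskip\noindent\textbf{Step 1: the law of $\eta_i$.}
Split the observations with $2k<j\le5k$ in each group into $k$ triples $(Z,Z',Z'')$. The variables $\Upsilon=(Z-Z')^2/2$ and $\Xi=Z+Z'-2Z''$ do not involve the error. For $|z|\le2c_0$,
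\[
\E e^{z\Xi}=\M(z)^2\M(-2z),\qquad \E[\Upsilon e^{z\Xi}]=(\M''\M-\M'^2)(z)\,\M(-2z),
\]
so $\Lambda''(z)=\E[\Upsilon e^{z\Xi}]/\E e^{z\Xi}$. Replace both expectations by averages over the $nk$ triples and project the ratio onto the closed disc of radius $B$. Call the result $\lambda(z)$, with $\lambda(z)=0$ if the denominator vanishes. Define
\[
\wh\Lambda''(z)=\frac1{2\pi\ii}\oint_{|\zeta|=2c_0}\frac{\lambda(\zeta)}{\zeta-z}\,d\zeta,\qquad \wh\Lambda(0)=\wh\Lambda'(0)=0,\qquad \wh\Phi(t)=\exp\{k\wh\Lambda(\ii t/k)\}.
\]
Since $\lambda(\bar z)=\overline{\lambda(z)}$, the estimators below are real.

\medskip\noindent\textbf{Step 2: the overall scale.}
In the interior case, and in the endpoint case with $\kappa>2$, put $\wh\mu=n_2^{-1}\sum_{i>n_1}\bar Z_i-\E\eps$. In the endpoint case with $\kappa\le2$, let $\Theta=\{1,2,4,\ldots\}\cap[1,1/w]$ and
\[
\wh\mu_\theta=\frac1\theta\Big[\ln\E U^\theta+k\wh\Lambda(-\theta/k)-\ln\Big(\frac1{n_2}\sum_{i>n_1}e^{-\theta\bar Z_i}\Big)\Big],\qquad
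\wh\mu=\frac{\sum_{\theta\in\Theta}\theta^{2-\kappa}\wh\mu_\theta}{\sum_{\theta\in\Theta}\theta^{2-\kappa}} .
\]
The error of group $i\le n_1$ is estimated by $\wh\eps_i=\bar Z_i-\wh\mu$.

\medskip\noindent\textbf{Step 3: low frequencies.}
For $0<T\le c_0k/3$, we subtract $\wh\eps_i$ and deconvolve $\eta_i$:
\[
\wh f^{\,\rm low}_T=\frac1{n_1k}\sum_{i\le n_1}\sum_{j\le k}W(y_0-Z_{ij}+\wh\eps_i),\qquad W^{ft}(t)=\frac{K^{ft}(t/T)}{\wh\Phi(-t)} .
\]

\medskip\noindent\textbf{Step 4: high frequencies.}
Here $\wh\eps_i$ is used only to weight the groups. Let $\tau=c_1\sqrt m$, where $c_1\le1/4$ is a small constant fixed in Section 6.2. Let $\varpi$ be the probability density proportional to $K^{ft}(\cdot/\tau)$, and put
\[
P_i=\frac{K(\tau\wh\eps_i)}{K(0)}=\int\varpi(v)e^{\ii v\wh\eps_i}dv,\qquad \wh D(t)=\int\varpi(v)\wh\Phi(v)q^{ft}(t+v)\,dv .
\]
For $T\in\{\sqrt m,2\sqrt m,4\sqrt m,\ldots\}$ define
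\[
\wh f^{\,\rm high}_T=\frac1{n_1k}\sum_{i\le n_1}\sum_{j\le k}P_i\,H(y_0-Z_{ij}),\qquad H^{ft}(t)=\frac{K^{ft}(t/T)-K^{ft}(t/\sqrt m)}{\wh D(t)} .
\]
We set $H^{ft}=0$ on $|t|\le\sqrt m$; we shall see that $\wh D$ has no zero elsewhere.

\medskip\noindent\textbf{The final estimator.}
Put $T_0=\sqrt{mL}$ and $T_1=(Nm^{d/2})^{1/(2s+2\kappa+1)}$, so that the minimum in \eqref{rate} equals $\max\{T_0,T_1\}^{-s}$. With a small constant $c_2\in(0,1]$, let
\[
\widetilde f=\begin{cases}
\wh f^{\,\rm low}_T,\quad T=c_2\min\{T_0,N^{1/(2s+1)}\},&\text{if }T_1<T_0,\\[3pt]
\wh f^{\,\rm low}_{\sqrt m}+\wh f^{\,\rm high}_T,\quad T=2^J\sqrt m\in[T_1,2T_1),\ J\in\mathbb N_0,&\text{if }T_1\ge T_0.
\end{cases}
\]
If $n=1$, put $\widetilde f=0$. If $n\ge2$ and $m<m_0$, use the classical estimator $\widetilde f=n^{-1}\sum_iV(y_0-Z_{i1})$, where $V^{ft}(t)=K^{ft}(t/T)/q^{ft}(t)$ and $T$ is the power of $2$ in $[T_1,2T_1)$. In all cases $\wh f_{n,m}(x)$ is the point of $[0,A]$ nearest to $\widetilde f/x$.

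\subsection{Assumptions}

\noindent\textbf{Assumption A.} The function $K^{ft}$ is even and infinitely differentiable, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\medskip\noindent\textbf{Assumption B.}
\begin{enumerate}
\item[$(B_1)$] The function $g^{mt}$ is infinitely differentiable and, for some $\kappa>0$ and all $t\in\R$, $j\ge0$,
\[
|g^{mt}(t)|\ge c(1+|t|)^{-\kappa},\qquad |(g^{mt})^{(j)}(t)|\le C_j(1+|t|)^{-\kappa-j}.
\]
\item[$(B_2)$] One of the following holds.

\emph{Endpoint case} ($d=\kappa$). The density $q$ vanishes on $(-\infty,0)$, and $\sqrt q$ is locally absolutely continuous on $(0,\infty)$. For some $u_0>0$, we have $q(u)\asymp u^{\kappa-1}$ and $|q'(u)|\le Cu^{\kappa-2}$ on $(0,u_0]$, and $\int_{u_0}^\infty|(\sqrt q)'|^2<\infty$.

\emph{Interior case} ($d=1$). The function $\sqrt q$ is locally absolutely continuous on $\R$, $\int|(\sqrt q)'|^2<\infty$, and $q(0)>0$.
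\end{enumerate}

\begin{rem}\label{rem:B}
By $(B_1)$, $\eps$ has moments of all orders. Also $uq(u)$ is bounded, because $(q^{ft})'$ is integrable. In the interior case $q$ is bounded, so $q'\in L_2$, and $(B_1)$ forces $\kappa>3/2$. In both cases $d\le\kappa$ and $\pr(|\eps|\le u)\asymp u^d$ for $0<u\le1$.
\end{rem}

\section{Preliminary results}

The first two theorems control the components of the estimator, uniformly over $f_X\in\F$.

\begin{theorem}\label{th:loc}
Let Assumption B hold, $n\ge2$ and $m\ge m_0$. Then $\E|\wh\mu-\mu|^p\le Ca^p$ for $0<p\le\max\{2,d\}$.
\end{theorem}

Put $\rho=(\ln r)/8$ and $\Omega=\{|\wh\mu-\mu|\le\rho\}$.

\begin{theorem}\label{th:parts}
Let Assumptions A and B hold, $n\ge2$ and $m\ge m_0$. For the values of $T$ allowed in Steps 3 and 4 respectively,
\begin{align}
\E\big[|\wh f^{\,\rm low}_T-K_T*f(y_0)|^2\mathbf 1_\Omega\big]&\le Ce^{CT^2/m}\Big(\frac TN+\frac1{nm^\sigma}\Big)+Ca^{2\sigma},\label{low}\\
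\E\big[|\wh f^{\,\rm high}_T-(K_T-K_{\sqrt m})*f(y_0)|^2\mathbf 1_\Omega\big]&\le C(m^{-d/2}+a^d)\frac{T^{2\kappa+1}}N+Ca^{2\sigma}+\frac CN.\label{high}
\end{align}
\end{theorem}

For the lower bound, the role of $|g^{mt}(t)|^2$ is taken by
\[
I_m(t)=\E\Big|\E\big[U^{\ii t}\,\big|\,\ln U+m^{-1/2}G\big]\Big|^2,
\]
where $G$ is standard normal and independent of $U$. The next theorem does not need Assumption B. From now on $A_0$ is a constant depending only on $x,r,s,\gamma$.

\begin{theorem}\label{th:general}
Let $s>1/2$, $A\ge A_0$ and $p>0$. There are $m_1,c,C>0$ such that, for every law of $U$, all $n\ge1$, $m\ge m_1$ and $T\ge\sqrt m$,
\[
R_{n,m}\ge cT^{-2s}\exp\Big\{-CNT^{-2s-1}\Big(\sup_{|t|\ge T/2}I_m(t)+T^{-p}\Big)\Big\}.
\]
Moreover, $R_{n,m}\ge cN^{-2s/(2s+1)}$ for all $n,m\ge1$.
\end{theorem}

\begin{theorem}\label{th:info}
Under Assumption B, for all $m\ge1$ and $|t|\ge\sqrt m/2$,
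\[
I_m(t)\le C\big(e^{-ct^2/m}+m^{d/2}|t|^{-2\kappa}\big).
\]
\end{theorem}

\section{Main results}

\subsection{Upper and lower bounds}

Recall the rate $\psi_{n,m}$ defined by \eqref{quant} and \eqref{rate}.

\begin{theorem}\label{th:upper}
Let Assumptions A and B hold and $s>1/2$. For all $n,m\ge1$,
\[
\sup_{f_X\in\F}\E|\wh f_{n,m}(x)-f_X(x)|^2\le C\psi_{n,m}^2 .
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Let Assumption B hold, $s>1/2$ and $A\ge A_0$. For all $n,m\ge1$,
\[
R_{n,m}\ge c\,\psi_{n,m}^2 .
\]
\end{theorem}

Hence $R_{n,m}\asymp\psi_{n,m}^2$, with no logarithmic gap and no condition linking $n$ and $m$.

\subsection{The effect of dependence}

In both corollaries the assumptions of Theorem \ref{th:lower} are in force.

\begin{cor}\label{cor:gain}
If $m\asymp N^\beta$ with $0\le\beta<2/(2s+2\kappa+1-d)$, then
\[
R_{n,m}\asymp(Nm^{d/2})^{-2s/(2s+2\kappa+1)} .
\]
By contrast, for all $n$ and $m$, every estimator of the form $N^{-1}\sum_{i,j}\phi(Y_{ij})$ with a non-random function $\phi$ has maximal risk at least $cN^{-2s/(2s+2\kappa+1)}$.
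\end{cor}

The second statement covers the Mellin estimator of \cite{BG,THH} with any kernel and any non-random bandwidth. The next result gives the best use of a budget of $N$ observations.

\begin{cor}\label{cor:design}
In the endpoint case with $s\ge1$, put $\kappa_*=\min\{2,\max\{1,\kappa\}\}$. Then
\[
\min_{nm\le N}R_{n,m}=N^{-2s/(2s+\kappa_*)+o(1)}\qquad(N\to\infty),
\]
and this exponent is attained with $m\asymp N^{2/(2s+\kappa_*)}$. If $\kappa\le1$, this choice gives $R_{n,m}\asymp N^{-2s/(2s+1)}$, the rate for $N$ observations without error.
\end{cor}

Thus the term $2\kappa+1$ in the classical exponent is replaced by a number between $1$ and $2$, however large $\kappa$ is.

\section{Examples}

\subsection{Beta and uniform errors}

Let $U$ have the beta law with parameters $\alpha,\kappa>0$. Then
\[
g^{mt}(t)=\frac{\Gamma(\alpha+\kappa)\Gamma(\alpha+\ii t)}{\Gamma(\alpha)\Gamma(\alpha+\kappa+\ii t)},\qquad q(u)\propto e^{-\alpha u}(1-e^{-u})^{\kappa-1}\mathbf 1_{\{u>0\}} .
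\]
The transform has no real zero, and $\Gamma(z)/\Gamma(z+\kappa)\sim z^{-\kappa}$ uniformly in $|\arg z|\le3\pi/4$. Cauchy's estimates on discs of radius $|t|/2$ then give $(B_1)$. The endpoint case of $(B_2)$ is clear from the formula for $q$.

For the uniform law on $[0,1]$ we have $\kappa=d=1$ and $a^2=w/n$. Table \ref{tab} lists the resulting rates.

\begin{table}[ht]
\centering
\caption{Minimax risk for uniform errors, $s\ge1$ and $m\asymp N^\beta$.}\label{tab}
\renewcommand\arraystretch{1.25}
\begin{tabular}{cc}
\hline
Group size exponent & Order of $R_{n,m}$\\ \hline
$0\le\beta<1/(s+1)$ & $(N\sqrt m)^{-2s/(2s+3)}$\\
$1/(s+1)\le\beta<2/(2s+1)$ & $(m\ln N)^{-s}$\\
$\beta=2/(2s+1)$ & $N^{-2s/(2s+1)}$\\
$2/(2s+1)<\beta\le2/3$ & $\sqrt m/N$\\
$2/3<\beta\le1$ & $n^{-2}$\\ \hline
\end{tabular}
\end{table}

A uniform law on an interval away from $0$ has two singular points and does not satisfy $(B_1)$. It can still be handled, so all the error laws simulated in \cite{THH} are covered.

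\begin{pro}\label{pro:unif}
Let $U$ be uniform on $[u_1,u_2]$ with $0<u_1<u_2$, and let $s>1/2$, $A\ge A_0$. Then $R_{n,m}\asymp\psi_{n,m}^2$, where $\psi_{n,m}$ is the rate of the endpoint case with $\kappa=d=1$.
\end{pro}

\subsection{Equal moduli and different rates}

Let $U'$ and $U''$ be independent and uniform on $[0,1]$. The product $U=U'U''$ has $g^{mt}(t)=(1+\ii t)^{-2}$ and $q(u)=ue^{-u}\mathbf 1_{\{u>0\}}$. This is the endpoint case with $\kappa=d=2$. The ratio $U=U'/U''$ has $g^{mt}(t)=(1+t^2)^{-1}$ and $q(u)=e^{-|u|}/2$. This is the interior case with $\kappa=2$, $d=1$.

The two transforms have the same modulus at every $t$. Nevertheless, for $m\asymp N^\beta$ with $0<\beta<1/(s+2)$, Corollary \ref{cor:gain} gives the respective minimax risks
\[
(Nm)^{-2s/(2s+5)}\qquad\text{and}\qquad(N\sqrt m)^{-2s/(2s+5)} .
\]

\section{Proofs}

For $m\ge m_0$, the moment bound and the Marcinkiewicz--Zygmund inequality give
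\begin{equation}
\E|\eta_i|^p\le C_pm^{-p/2}\qquad\text{for every }p>0. \label{eta}
\end{equation}
In the endpoint case, the definition of $\J$ and the inequality $nw^\kappa\ge1$ give
\begin{equation}
cw^{\kappa-2}\le\J\le w^{-2}\le m,\qquad a^2\le Cw^{2-\kappa}/n\le Cw^2. \label{Jw}
\end{equation}

\subsection{Proof of Theorem \ref{th:loc}}

We begin with the accuracy of Step 1.

\begin{lemma}\label{lem:cum}
There is a random variable $\Delta\in[0,2B]$, a function of the variables $(\Upsilon,\Xi)$, such that $\E\Delta^2\le C/N$ and
\[
|\wh\Lambda(z)|\le B|z|^2,\qquad|\wh\Lambda(z)-\Lambda(z)|\le\Delta|z|^2\qquad(|z|\le c_0).
\]
Consequently, for complex $|t|\le c_0k$,
\begin{equation}
|\wh\Phi(t)|^{\pm1}\le e^{C|t|^2/m},\qquad|\Phi(t)/\wh\Phi(t)-1|\le C\Delta e^{C|t|^2/m}. \label{Phi}
\end{equation}
\end{lemma}

\begin{proof}
Let $|\zeta|=2c_0$. Since $8c_0\le\gamma/2$, the two averages defining $\lambda(\zeta)$ have variance at most $C/N$. Also $|\E e^{\zeta\Xi}|\ge(9/10)^3>1/2$. If the empirical denominator is within $1/4$ of its mean, the error of the ratio is at most a constant times the sum of the errors of the two averages. Projection does not increase it. The opposite event has probability at most $C/N$, and $|\lambda-\Lambda''|\le2B$ always. Hence $\E|\lambda(\zeta)-\Lambda''(\zeta)|^2\le C/N$.

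Let $\Delta$ be the average of $|\lambda-\Lambda''|$ over the circle. Cauchy's formula gives $|\wh\Lambda''|\le2B$ and $|\wh\Lambda''-\Lambda''|\le2\Delta$ on $|z|\le c_0$. Integrate twice. For \eqref{Phi}, use $|e^z-1|\le|z|e^{|z|}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loc}]
When $\wh\mu$ is the sample mean estimator, $a\asymp n^{-1/2}$, and $\wh\mu-\mu$ is an average of $n_2$ centred i.i.d.\ variables with bounded moments of every order. The claim follows.

It remains to take $p=2$ in the endpoint case with $\kappa\le2$. For $\theta\in\Theta$, let $V_{i,\theta}=e^{-\theta\bar Z_i}/\E e^{-\theta\bar Z_i}$ and let $\bar V_\theta$ be its average over $i>n_1$. Since $\E e^{-\theta\bar Z_i}=e^{-\theta\mu}e^{k\Lambda(-\theta/k)}\E U^\theta$,
\begin{equation}
\wh\mu_\theta-\mu=\frac k\theta(\wh\Lambda-\Lambda)(-\theta/k)-\frac{\bar V_\theta-1}\theta-\frac{r_\theta}\theta,\qquad r_\theta=\ln\bar V_\theta-(\bar V_\theta-1). \label{mudec}
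\end{equation}
For $1\le v\le4\sqrt m$ we have $\E e^{-v\eta_i}\asymp1$ and, by $(B_2)$, $\E U^v\asymp v^{-\kappa}$. Therefore
\begin{equation}
\E V_{i,\theta}V_{i,\theta'}\le C\min\{\theta,\theta'\}^\kappa,\qquad\E V_{i,\theta}^4\le C\theta^{3\kappa}. \label{Vmom}
\end{equation}

Put $\zeta=\theta^\kappa/n\le1$. We claim that $\E r_\theta^2\le C\zeta^2$. On $\{\bar V_\theta\ge1/2\}$ we have $|r_\theta|\le2(\bar V_\theta-1)^2$, and \eqref{Vmom} gives $\E(\bar V_\theta-1)^4\le C(\zeta^2+\zeta^3)$. For the complement, Chernoff's method with $e^{-y}\le1-y+y^2/2$, $y\ge0$, gives
\[
\pr(\bar V_\theta<1/2)\le\exp\{-n_2/(8\E V_{i,\theta}^2)\}\le e^{-c/\zeta}.
\]
Let $i_*$ minimize $\eps_i$ over $i>n_1$. Keeping only that term of the average, we find on $\{\bar V_\theta<1/2\}$ that
\[
|r_\theta|\le-\ln\bar V_\theta\le C+\ln(1/\zeta)+\theta\eps_{i_*}+\theta|\eta_{i_*}| .
\]
We have $\pr(\eps_{i_*}>u)\le e^{-cnu^\kappa}$ for $0<u\le1$, and $\pr(\eps_{i_*}>u)\le Ce^{-cn}\pr(\eps>u)$ for $u>1$. Thus $\E\eps_{i_*}^4\le Cn^{-4/\kappa}\le C\theta^{-4}$. The index $i_*$ is independent of the $\eta_i$, so $\E\eta_{i_*}^4\le C\theta^{-4}$ by \eqref{eta}. The Cauchy--Schwarz inequality now bounds the contribution of this event by $C(1+\ln(1/\zeta))^2e^{-c/\zeta}\le C\zeta^2$. This proves the claim.

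Average \eqref{mudec} with weights proportional to $\theta^{2-\kappa}$, noting that $\sum_{\Theta}\theta^{2-\kappa}\asymp\J$. The first term is at most $C\Delta$ in absolute value, and $\E\Delta^2\le C/N\le Ca^2$ by \eqref{Jw}. By \eqref{Vmom}, the second term has mean square at most
\[
\frac C{n\J^2}\sum_{\theta\le\theta'}\theta\,\theta'^{\,1-\kappa}\le\frac C{n\J^2}\sum_{\theta'}\theta'^{\,2-\kappa}\le Ca^2 .
\]
The third has $L_2$ norm at most $C(n\J)^{-1}\sum_\Theta\theta\le Ca^2/w\le Ca$, again by \eqref{Jw}.
\end{proof}

\subsection{Proof of Theorem \ref{th:parts}}

Say that a function $V$ has \emph{size} $(M,T)$ if $V^{ft}$ is smooth, vanishes outside $[-4T,4T]$, and satisfies $|(V^{ft})^{(j)}|\le C_jMT^{-j}$ for all $j\ge0$. The constants $C_j$ will always be non-random. Integration by parts gives, for every $p>0$,
\begin{equation}
|V(y)|+T^{-1}|V'(y)|\le C_pMT(1+T|y|)^{-p}. \label{decay}
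\end{equation}

\begin{lemma}\label{lem:ker}
Let $V$ have size $(M,T)$, let $f_X\in\F$, and let $y,y'\in[y_0-2\rho,y_0+2\rho]$. Then
\begin{enumerate}
\item[(a)] $|V*f(y)-V*f(y')|\le CM|y-y'|^\sigma$;
\item[(b)] $|V|^2*f(y)\le CM^2T$;
\item[(c)] $|V*f(y)-V^{ft}(0)f(y)|\le CMT^{-s}$, provided $V^{ft}$ is constant near $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Using a smooth cut-off, write $f=f_1+f_2$ with $f_1,f_2\ge0$, where $f_1$ has bounded H\"older norm of order $s$ on $\R$ and $f_2$ vanishes on $[y_0-4\rho,y_0+4\rho]$.

For $f_1$, parts (a) and (b) follow from $\|V\|_1\le CM$ and $\|V\|_2^2\le CM^2T$. In (c) all moments of $V$ of positive integer order vanish, so Taylor's formula gives the bound $C\int|V(z)||z|^sdz\le CMT^{-s}$.

For $f_2$, only values $V(z)$ with $|z|\ge2\rho$ occur, and $\int f_2\le1$. For such $z$, \eqref{decay} gives $|V'(z)|\le CM$, $|V(z)|^2\le CM^2T$ and $|V(z)|\le CMT^{-s}$.
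\end{proof}

Let $\G$ be generated by the variables $(\Upsilon,\Xi)$ and the $\bar Z_i$ with $i>n_1$. It is independent of $(\eps_i,\xi_{ij})_{i\le n_1,\,j\le2k}$. Put $\delta=\mu-\wh\mu$, so that $\wh\eps_i=\eps_i+\eta_i+\delta$. We write $\E_\G$ for conditional expectation given $\G$ and work on $\Omega=\{|\delta|\le\rho\}\in\G$.

\begin{proof}[Proof of \eqref{low}]
Let $M=e^{CT^2/m}$ with $C$ large, and define $V$ by
\[
V^{ft}(t)=K^{ft}(t/T)\{\Phi(-t)/\wh\Phi(-t)-1\}.
\]
Since $3T\le c_0k$, we can apply \eqref{Phi} and Cauchy's estimates on discs of radius $T$ centred in $[-2T,2T]$. They show that $W$ has size $(M,T)$ and $V$ has size $(M\Delta,T)$.

The summands of the estimator are $W(y_0+\delta+\eta_i-\xi_{ij})$. Fourier inversion gives
\[
\E_\G\wh f^{\,\rm low}_T=K_T*f(y_0+\delta)+V*f(y_0+\delta).
\]
By Lemma \ref{lem:ker}(a), the first term is within $C|\delta|^\sigma$ of $K_T*f(y_0)$. By (b) and Jensen's inequality, the square of the second is at most $CM^2\Delta^2T$.

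For the variance, let $G_i$ be the average of the $k$ summands in group $i$. If $|\eta_i|\le\rho$, parts (a) and (b) give
\[
\E\big[(G_i-W*f(y_0+\delta))^2\,\big|\,\G,\eta_i\big]\le CM^2(T/k+|\eta_i|^{2\sigma}).
\]
The event $|\eta_i|>\rho$ contributes at most $4\|W\|_\infty^2\pr(|\eta_i|>\rho)\le CM^2T^2m^{-2}\le CM^2T/m$. The $G_i$ are conditionally independent, so the conditional variance of the estimator is at most $CM^2(T/m+m^{-\sigma})/n$. Taking expectations and using Lemma \ref{lem:cum} and Theorem \ref{th:loc} proves \eqref{low}.
\end{proof}

\begin{proof}[Proof of \eqref{high}]
Put
\[
D(t)=\E_\G[P_ie^{\ii t\eps_i}]=\int\varpi(v)e^{\ii v\delta}\Phi(v)q^{ft}(t+v)\,dv,\qquad\Delta_1=\min\{1,\sqrt m|\delta|\}+\Delta .
\]
Let $|t|\ge\sqrt m$ and $|v|\le2\tau$, so that $|v|\le|t|/2$. By $(B_1)$ and Lemma \ref{lem:cum},
\[
|q^{ft}(t+v)/q^{ft}(t)-1|\le Cc_1,\qquad|\wh\Phi(v)-1|\le Cc_1^2,\qquad|e^{\ii v\delta}\Phi(v)-\wh\Phi(v)|\le C\Delta_1,
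\]
with $C$ independent of $c_1$. Fix $c_1$ so small that the first two bounds imply $|\wh D(t)|\ge|q^{ft}(t)|/2$. Differentiating under the integral, we obtain for $|t|\ge\sqrt m$
\[
|\wh D(t)|\ge c|t|^{-\kappa},\qquad|\wh D^{(j)}(t)|\le C_j|t|^{-\kappa-j},\qquad|(D-\wh D)^{(j)}(t)|\le C_j\Delta_1|t|^{-\kappa-j}.
\]

Let $S$ run through $\sqrt m,2\sqrt m,\ldots,T/2$. The function $\chi_S(t)=K^{ft}(t/(2S))-K^{ft}(t/S)$ is supported in $S\le|t|\le4S$. Define $H_S$ and $V_S$ by
\[
H_S^{ft}=\chi_S/\wh D,\qquad V_S^{ft}=\chi_S(D-\wh D)/\wh D .
\]
Then $H=\sum_SH_S$. The function $H_S$ has size $(S^\kappa,S)$, the function $V_S$ has size $(\Delta_1,S)$, and both transforms vanish near $0$.

\medskip\noindent\textbf{Step 1: the mean.} For $j\le k$, the variable $\xi_{ij}$ is independent of $(P_i,\eps_i)$ given $\G$. Hence
\[
\E_\G\wh f^{\,\rm high}_T=\frac1{2\pi}\int e^{-\ii ty_0}H^{ft}(t)f^{ft}(t)D(t)\,dt=(K_T-K_{\sqrt m})*f(y_0)+\sum_SV_S*f(y_0).
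\]
By Lemma \ref{lem:ker}(c), the last sum is at most $C\Delta_1m^{-s/2}$ in absolute value. As $\min\{1,y\}\le y^\sigma$ and $\sigma\le s$, this is at most $C(|\delta|^\sigma+\Delta)$.

\medskip\noindent\textbf{Step 2: the weights.} The kernel decays rapidly, so $K(z)^2\le C\sum_{j\ge0}2^{-j(d+1)}\mathbf 1_{\{|z|\le2^j\}}$. For every real $y$, Remark \ref{rem:B} gives $\pr(|\eps+y|\le2^j/\tau)\le C2^{jd}(|y|+m^{-1/2})^d$. Taking $y=\eta_i+\delta$ and using \eqref{eta},
\begin{equation}
\E_\G P_i^2\le C(m^{-d/2}+|\delta|^d). \label{P1}
\end{equation}
If $|\eps_i|>2\rho$, then either $|\eta_i|>\rho/2$ or $|\wh\eps_i|\ge\rho/2$. Since $|P_i|\le1$, the decay of $K$ and \eqref{eta} give
\begin{equation}
\E[P_i^2\mid\G,\eps_i]\le Cm^{-1-d/2}\qquad\text{on }\{|\eps_i|>2\rho\}. \label{P2}
\end{equation}

\medskip\noindent\textbf{Step 3: the variance.} Let $G_i=k^{-1}\sum_{j\le k}H(y_0-\eps_i-\xi_{ij})$. Given $\G$ and $\eps_i$, it is independent of $P_i$. If $|\eps_i|\le2\rho$, Lemma \ref{lem:ker}(b),(c) and Minkowski's inequality give
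\[
\E[G_i^2\mid\G,\eps_i]\le\frac Ck\Big(\sum_SS^{\kappa+1/2}\Big)^2+C\Big(\sum_SS^{\kappa-s}\Big)^2\le\frac{CT^{2\kappa+1}}m+\frac{CT^{2\kappa}}{m^s}\le\frac{CT^{2\kappa+1}}m .
\]
The last step uses $s>1/2$ and $T\ge\sqrt m$. On the other hand, $q$ is bounded outside $[-2\rho,2\rho]$, so
\[
\E_\G\big[G_i^2\mathbf 1_{\{|\eps_i|>2\rho\}}\big]\le C\|H\|_2^2\le CT^{2\kappa+1}.
\]
Combining these two bounds with \eqref{P1} and \eqref{P2} respectively,
\[
\E_\G[P_i^2G_i^2]\le C(m^{-d/2}+|\delta|^d)\,T^{2\kappa+1}/m .
\]
Divide by $n_1$, add the squared bias from Step 1 and take expectations. Theorem \ref{th:loc} and Lemma \ref{lem:cum} give \eqref{high}.
\end{proof}

\subsection{Proof of Theorem \ref{th:general}}

Write $\Hel^2(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2$ for nonnegative integrable functions. We use Le Cam's two-point bound \cite[Chapter 2]{Tsy}. Suppose that two members of $\F$ have logarithmic densities $f_\pm$, and that the corresponding densities $p_\pm$ of one group satisfy $\Hel^2(p_+,p_-)\le1$. Then
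\begin{equation}
R_{n,m}\ge c\,|f_+(y_0)-f_-(y_0)|^2\exp\{-2n\Hel^2(p_+,p_-)\}. \label{lecam}
\end{equation}
In all lower bounds we translate the logarithmic scale so that $y_0=0$. Our test densities have H\"older norms and exponential moments bounded in terms of $s$ and $\gamma$ only. They therefore belong to $\F$ when $A\ge A_0$. Let $\varphi$ be the standard normal density.

\medskip\noindent\textbf{Step 1: two densities.}
Fix an integer $j_0\ge p/(2s-1)$ and put $\vartheta=1/(2j_0)$. Let $\nu_0$ be the uniform probability on $\{(1+\vartheta/2)T\le|t|\le(1+\vartheta)T\}$, and let $\nu_1$ be the uniform probability on $\{-T,T\}$. Put
\[
\alpha_T=\int e^{(T^2-t^2)/2}\nu_0(dt)\le e^{-\vartheta T^2/2},\qquad\nu=T^{-s}(\nu_0-\alpha_T\nu_1),\qquad b(y)=\int e^{\ii ty}\nu(dt).
\]
The function $b$ is real, $\int\varphi b=0$, and $\|b^{(j)}\|_\infty\le2(2T)^jT^{-s}$ for all $j$. For $T$ above a constant $T_*$, we have $\|b\|_\infty\le 2T^{-s}\le1/2$, the functions $f_\pm=\varphi(1\pm b)$ are admissible densities, and $f_+(0)-f_-(0)\ge cT^{-s}$.

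The measure $|\nu|$ has total mass at most $2T^{-s}$ and gives mass at most $CT^{-s-1}$ to each unit interval. Hence
\begin{equation}
\int\varphi b^2\le\iint e^{-(t-t')^2/4}\,|\nu|(dt)\,|\nu|(dt')\le\omega:=CT^{-2s-1}. \label{omega}
\end{equation}
In particular $\Hel^2(f_+,f_-)\le2\omega$, which is at most $1$ if $T_*$ is large. Revealing the errors leaves $N$ independent observations from $f_\pm$. The two-point bound for that experiment, with $T=\max\{T_*,N^{1/(2s+1)}\}$, proves the last assertion of the theorem.

Now let $T\ge\sqrt m$. Then $m\omega\le CT^{1-2s}$. As $s>1/2$, we can choose $m_1\ge4j_0$ so that $m\ge m_1$ implies $T\ge T_*$ and $m\omega\le1/8$. In particular $\Hel^2(p_+,p_-)\le2m\omega\le1$.

\medskip\noindent\textbf{Step 2: reduction to odd terms.}
Consider one group $Z=(\xi_j+\eps)_{j\le m}$. Let $\pr_0$ and $\E_0$ refer to standard normal $\xi_j$. Put
\[
\Pi_j=\sum_{S\subset\{1,\ldots,m\},\ |S|=j}\ \prod_{i\in S}b(\xi_i),\qquad
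\mathcal E=\E_0\Big[\sum_{j\ \rm even}\Pi_j\,\Big|\,Z\Big],\qquad
\mathcal O=\E_0\Big[\sum_{j\ \rm odd}\Pi_j\,\Big|\,Z\Big].
\]
The likelihood ratios of $p_\pm$ with respect to $\pr_0$ are $\mathcal E\pm\mathcal O\ge0$. Since $(\sqrt{\mathcal E+\mathcal O}-\sqrt{\mathcal E-\mathcal O})^2\le\min\{2\mathcal O^2/\mathcal E,2\mathcal E\}$,
\begin{equation}
\Hel^2(p_+,p_-)\le8\,\E_0\mathcal O^2+\pr_0(\mathcal E<1/4). \label{hel}
\end{equation}

Let $\Sigma=\sum_ib(\xi_i)^2$. The arithmetic--geometric mean inequality gives
\[
\mathcal E\ge\E_0\Big[\prod_i\sqrt{1-b(\xi_i)^2}\,\Big|\,Z\Big]\ge\E_0[e^{-\Sigma}\mid Z]\ge e^{-1/2}\,\pr_0(\Sigma\le1/2\mid Z).
\]
So $\mathcal E<1/4$ implies $\pr_0(\Sigma>1/2\mid Z)>1/2$. With $v=T^{2s}/4$ we have $vb^2\le1$, and therefore $\E_0e^{v\Sigma}\le e^{2vm\omega}\le e^{v/4}$. Markov's inequality, used twice, gives
\begin{equation}
\pr_0(\mathcal E<1/4)\le2\pr_0(\Sigma>1/2)\le2e^{-v/4}\le C\omega T^{-p}. \label{even}
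\end{equation}
The $\Pi_j$ are orthogonal and $\E_0\Pi_j^2\le(m\omega)^j$. Thus the terms of $\mathcal O$ with $j>j_0$ together have mean square at most
\begin{equation}
2(m\omega)^{j_0+1}\le Cm\omega T^{-(2s-1)j_0}\le Cm\omega T^{-p}. \label{tail}
\end{equation}

\medskip\noindent\textbf{Step 3: odd terms of order $j\le j_0$.}
Write $\xi=\bar\xi\mathbf 1+\xi^\perp$, where $\bar\xi$ is the mean of all $m$ coordinates. Observing $Z$ is equivalent to observing $(\xi^\perp,\bar\xi+\eps)$. Under $\pr_0$, the vector $\xi^\perp$ is independent of $(\bar\xi,\eps)$. Hence for $\mathbf t\in\R^m$,
\[
\E_0[e^{\ii\mathbf t\cdot\xi}\mid Z]=e^{\ii\mathbf t\cdot\xi^\perp}\,\Psi\Big(\sum_it_i\Big),\qquad\Psi(t)=\E_0[e^{\ii t\bar\xi}\mid\bar\xi+\eps].
\]
Here $\Psi$ is independent of $\xi^\perp$. Also $\E_0|\Psi(t)|^2=I_m(t)$, because $e^{\ii t\bar\xi}=e^{\ii t(\bar\xi+\eps)}U^{\ii t}$.

We have $\Pi_j=\sum_{|S|=j}\int e^{\ii\mathbf t\cdot\xi}\,\nu^{\otimes S}(d\mathbf t)$, where $t_i=0$ for $i\notin S$. Each $t_i$ with $i\in S$ is within $\vartheta T$ of $\pm T$. Since $j$ is odd,
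\[
\Big|\sum_it_i\Big|\ge T-j_0\vartheta T=T/2 .
\]
If $\mathbf v$ has at most $2j_0\le m/2$ nonzero coordinates, then
\[
\E_0e^{\ii\mathbf v\cdot\xi^\perp}=\exp\Big\{-\frac12|\mathbf v|^2+\frac1{2m}\Big(\sum_iv_i\Big)^2\Big\}\le e^{-|\mathbf v|^2/4}.
\]
Put $I^*=\sup_{|t|\ge T/2}I_m(t)$. Expanding the square and applying the Cauchy--Schwarz inequality to the factors $\Psi$,
\[
\E_0\big(\E_0[\Pi_j\mid Z]\big)^2\le I^*\sum_{S,S'}\iint e^{-|\mathbf t-\mathbf t'|^2/4}\,|\nu|^{\otimes S}(d\mathbf t)\,|\nu|^{\otimes S'}(d\mathbf t').
\]
By \eqref{omega}, the terms with $S=S'$ add up to at most $(m\omega)^j\le m\omega$. If $S\ne S'$, then $|\mathbf t-\mathbf t'|\ge T$, so these terms add up to at most $m^{2j_0}e^{-T^2/4}\le T^{4j_0}e^{-T^2/4}\le C\omega$.

Together with \eqref{hel}--\eqref{tail}, this gives $\Hel^2(p_+,p_-)\le Cm\omega(I^*+T^{-p})$. The theorem follows from \eqref{lecam}. \qed

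\subsection{Proof of Theorem \ref{th:info}}

By symmetry we may take $t>0$. Let $h=m^{-1/2}$, let $\varphi_h$ be the $\mathcal N(0,h^2)$ density, and put $q_t(u)=e^{\ii tu}q(u)$. Then
\[
I_m(t)=\|F\|_*^2,\qquad\text{where }F=q_t*\varphi_h,\quad\|F\|_*^2=\int\frac{|F|^2}{q*\varphi_h}.
\]
We have $|F|\le q*\varphi_h$. For any decomposition $F=F_1+F_2$, considering separately the sets $|F_1|\ge|F_2|$ and $|F_1|<|F_2|$ gives
\begin{equation}
I_m(t)\le4\|F_1\|_*^2+2\|F_2\|_1. \label{split}
\end{equation}

Let $Q=q_t*K_{t/4}$, with $K$ as in Assumption A. Its transform is $q^{ft}(t+v)K^{ft}(4v/t)$, supported in $|v|\le t/2$. By $(B_1)$, $Q$ has size $(t^{-\kappa},t)$. In the endpoint case put $u_*=h$. In the interior case let $u_*$ be a constant such that $q\ge c$ on $[-2u_*,2u_*]$. In both cases
\begin{equation}
u_*^{-\kappa}\le Cm^{d/2},\qquad\pr(|\eps-u|\le2h)\ge ch^d\quad\text{for }|u|\le u_*. \label{mass}
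\end{equation}
Take
\[
F_1=(Q\mathbf 1_{\{|u|\le u_*\}})*\varphi_h,\qquad F_2=(Q\mathbf 1_{\{|u|>u_*\}})*\varphi_h+q_t*(\varphi_h-K_{t/4}*\varphi_h).
\]

By \eqref{decay}, the first part of $F_2$ has $L_1$ norm at most $Ct^{-\kappa}(tu_*)^{-\kappa}\le Cm^{d/2}t^{-2\kappa}$. The second has $L_1$ norm at most $\|\varphi-K_{th/4}*\varphi\|_1$. The transform of this function is $(1-K^{ft}(4v/(th)))e^{-v^2/2}$, which vanishes for $|v|\le th/4$. Since $th\ge1/2$, the inequality $\|V\|_1\le C(\|V^{ft}\|_2+\|(V^{ft})'\|_2)$ bounds its norm by $Ce^{-ct^2h^2}$.

For $F_1$, fix $|u|\le u_*$. Bound $q*\varphi_h$ from below by restricting $\eps$ to $[u-2h,u+2h]$, and apply Jensen's inequality to the reciprocal. As $\int\varphi_h(v-u)^2/\varphi_h(v-u')\,dv=e^{(u-u')^2/h^2}$, we get from \eqref{mass}
\[
\|\varphi_h(\cdot-u)\|_*^2\le\frac{e^4}{\pr(|\eps-u|\le2h)}\le Cm^{d/2}.
\]
Minkowski's inequality gives $\|F_1\|_*^2\le Cm^{d/2}\|Q\|_1^2\le Cm^{d/2}t^{-2\kappa}$. Now use \eqref{split}. \qed

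\subsection{Proof of Theorems \ref{th:upper} and \ref{th:lower}}

Put $\ell=nm^{1/2-s}$, so that $L=\ln(e+\ell)$.

\begin{proof}[Proof of Theorem \ref{th:upper}]
If $n=1$, then $a=1$ and the claim is trivial.

Let $n\ge2$ and $m<m_0$. The bias of $\widetilde f$ is at most $CT^{-s}$ by Lemma \ref{lem:ker}(c) applied to $K_T$. The function $V$ is the sum of one function of size $(1,1)$ and functions of size $(S^\kappa,S)$, $S=1,2,\ldots,T/2$. Use Lemma \ref{lem:ker}(b) when $|\eps|\le2\rho$, and the boundedness of $q$ elsewhere. This gives $\E V(y_0-Z_{i1})^2\le CT^{2\kappa+1}$. The risk is therefore at most $CT_1^{-2s}$, which suffices because $T_0\le CT_1$ for bounded $m$.

Now let $n\ge2$ and $m\ge m_0$. The event $\Omega^c$ contributes at most $A^2\pr(\Omega^c)\le Ca^2\le Ca^{2\sigma}$. On $\Omega$ it is enough to bound the error of $\widetilde f$. By Lemma \ref{lem:ker}(c), $|K_T*f(y_0)-f(y_0)|\le CT^{-s}\le C\psi_{n,m}$ for either choice of $T$. It remains to bound the right sides in Theorem \ref{th:parts}.

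\medskip\noindent\textbf{Case 1: $T_1<T_0$.} Here $L^2\le Cn^{2/(2s+2\kappa+1)}\le CT_1^2\le CmL$, so $T_0\le Cm$. For small $c_2$ we thus have $T\le c_0k/3$, and the exponential factor in \eqref{low} is at most $(e+\ell)^{1/2}$.

If $\ell\le1$, this factor is bounded. Also $T/N\le N^{-2s/(2s+1)}$, and $nm^\sigma\ge N^\sigma\ge N^{2s/(2s+1)}$ because $s>1/2$. If $\ell>1$, then $n\sqrt m=\ell m^s$ gives
\[
(e+\ell)^{1/2}\Big(\frac TN+\frac1{nm^\sigma}\Big)\le\frac{C\sqrt{\ell L}}{n\sqrt m}=Cm^{-s}\sqrt{L/\ell}\le C(mL)^{-s}.
\]
Both bounds are at most $C\psi_{n,m}^2$.

\medskip\noindent\textbf{Case 2: $T_1\ge T_0$.} Then $T_1\ge\sqrt m$, which implies $n\ge m^{\kappa-d/2}$. In the endpoint case this gives $w=m^{-1/2}$, and $a\le Cm^{-1/2}$ by \eqref{Jw}. In the interior case $\kappa>3/2$ gives $n\ge m$, with the same conclusion. The first term in \eqref{high} is therefore at most
\[
Cm^{-d/2}T_1^{2\kappa+1}/N=CT_1^{-2s}.
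\]
The first term in \eqref{low}, at frequency $\sqrt m$, is at most $C\sqrt m/N$. This and the term $C/N$ are also at most $CT_1^{-2s}$, since $m^{-d/2}T_1^{2\kappa+1}\ge\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We treat the three terms of \eqref{rate} separately. The second is covered by Theorem \ref{th:general}. Note that $R_{n,m}$ is nonincreasing in $n$ and in $m$.

\medskip\noindent\textbf{Step 1: the third term.} Let $m\ge m_1$. Apply Theorem \ref{th:general} with $p=2\kappa$ and $T=\max\{C_2T_0,T_1\}$. For a large constant $C_2\ge1$, Theorem \ref{th:info} gives
\[
NT^{-2s-1}\Big(\sup_{|t|\ge T/2}I_m(t)+T^{-2\kappa}\Big)\le C\ell e^{-L}+CNm^{d/2}T^{-2s-2\kappa-1}\le C .
\]
Hence $R_{n,m}\ge c\max\{T_0,T_1\}^{-2s}$. For $m<m_1$, compare with $R_{n,m_1}$; this changes $T_0$ and $T_1$ by bounded factors.

\medskip\noindent\textbf{Step 2: the first term.} Let $b_1$ be smooth and supported in $(-1,1)$, with $\int b_1=0$ and $b_1(0)=1$. With a small constant $c_3>0$, put
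\[
f_+(y)=\varphi(y-1)+c_3a^sb_1(y/a),\qquad f_-(y)=f_+(y-a).
\]
As $a\le1$, these densities are admissible and $f_+(0)-f_-(0)\ge c(a+a^s)\ge ca^\sigma$. The triangle inequality through the two normal densities gives $\Hel(f_+,f_-)\le C(a+a^{s+1/2})\le Ca$.

For an integrable $\tilde q\ge0$, write $p[f,\tilde q](z)=\int\prod_{j\le m}f(z_j-u)\,\tilde q(u)\,du$. Then
\[
p_\pm=p[f_\pm,q],\qquad p[f_-,\tilde q]=p[f_+,\tilde q(\cdot-a)].
\]
Let $q=q_1+q_2$ with $q_1,q_2\ge0$. The functional $\Hel^2$ is subadditive and does not increase under Markov kernels. We assign the shift to the error on $q_1$ and to the signal on $q_2$, and obtain
\begin{align*}
\Hel^2(p_+,p_-)&\le\Hel^2\big(q_1,q_1(\cdot-a)\big)+\|q_2\|_1\,\Hel^2(f_+^{\otimes m},f_-^{\otimes m})\\
&\le a^2\|(\sqrt{q_1})'\|_2^2+C\|q_2\|_1\min\{1,ma^2\}.
\end{align*}

In the interior case take $q_2=0$, which gives the bound $C/n$. In the endpoint case take $q_1(u)=\chi(u/w)^2q(u)$, where $\chi$ is smooth and increases from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Then $\|q_2\|_1\le Cw^\kappa$, and $(B_2)$ and \eqref{Jw} give
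\[
\|(\sqrt{q_1})'\|_2^2\le Cw^{\kappa-2}+2\int_w^\infty|(\sqrt q)'|^2\le C\J .
\]
If $w=n^{-1/\kappa}$, then $w^\kappa=1/n$. If $w=m^{-1/2}$, then $w^\kappa ma^2=w^{\kappa-2}a^2\le C/n$. So $\Hel^2(p_+,p_-)\le C/n$ in every case.

By \eqref{lecam}, $R_{n,m}\ge ca^{2\sigma}$ for $n$ at least a constant $n_0$. For smaller $n$ use $R_{n,m}\ge R_{n_0,m}\ge c$, which holds because $a\asymp1$ uniformly in $m$ when $n=n_0$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:gain} and \ref{cor:design}}

\begin{proof}[Proof of Corollary \ref{cor:gain}]
The condition on $\beta$ makes $T_1/\sqrt m$ grow like a positive power of $N$. For large $N$ we thus have $T_1\ge T_0$ and $T_1^{2s+1}\le Nm^{d/2-\kappa}\le N$. As in Case 2 above, $w=m^{-1/2}$ in the endpoint case. By \eqref{Jw}, or by $\kappa>3/2$ in the interior case,
\[
a^2\le Cm^{\kappa-d/2}/N\le CT_1^{-2s-1}.
\]
Since $\sigma(2s+1)\ge2s$, all terms of \eqref{rate} are $O(T_1^{-s})$, and $\psi_{n,m}\asymp T_1^{-s}$.

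For the second statement we may assume that the risk is finite, and hence that $\phi(Y_{11})$ is square integrable. Two summands from the same group have covariance ${\rm Var}\,\E[\phi(Y_{11})\mid U_1]\ge0$. The estimator thus has the same bias as with $N$ independent errors, and at least the same variance. Its maximal risk is at least $R_{N,1}\asymp N^{-2s/(2s+2\kappa+1)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:design}]
Put $m_*=N^{2/(2s+\kappa_*)}$, $m=\lfloor m_*\rfloor$ and $n=\lfloor N/m\rfloor\asymp m^{s-1+\kappa_*/2}$. If $\kappa\le2$, then $n\ge cm^{\kappa/2}$, so $w\asymp m^{-1/2}$ and \eqref{Jw} gives $a^2\le Cm^{\kappa/2}/N\le Cm^{-s}$. If $\kappa>2$, then $a^2\le1/n\le Cm^{-s}$. The other terms of \eqref{rate} are also $O(m^{-s/2})$. Hence $R_{n,m}\le Cm_*^{-s}$.

For $\kappa\le1$, the matching lower bound is the second term of \eqref{rate}. Let $\kappa>1$, so that $\kappa_*\le\kappa$, and let $nm\le N$. If $m\le m_*$, then $T_0^2\le Cm_*\ln N$ and $T_1^{2s+2\kappa+1}\le m_*^{s+\kappa}$. The third term gives $R_{n,m}\ge c(m_*\ln N)^{-s}$. If $m>m_*$, then $\J\le Cm^{1-\kappa_*/2}\ln N$, and the first term gives
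\[
R_{n,m}\ge ca^2\ge\frac{cm^{\kappa_*/2}}{N\ln N}\ge\frac{cm_*^{-s}}{\ln N}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pro:unif}}

Divide the data by $u_2$ and put $v=\ln(u_2/u_1)$. If $q_0$ is the standard exponential density, then
\[
q(u)=\frac{q_0(u)-e^{-v}q_0(u-v)}{1-e^{-v}} .
\]
For the upper bound, add $vM_i$ to all $Z_{ij}$ in group $i$, where the $M_i$ are independent with $\pr(M_i=j)=(1-e^{-v})e^{-jv}$, $j\ge0$. The new errors have density $q_0$, which corresponds to $U$ uniform on $[0,1]$. Apply Theorem \ref{th:upper} and average the estimator over the $M_i$.

For the lower bound, Assumption B was used only in Theorem \ref{th:info} and in Step 2 of the proof of Theorem \ref{th:lower}. In the former, $Q$ is now a bounded linear combination of $Q_0$ and $Q_0(\cdot-v)$, where $Q_0$ has size $(t^{-1},t)$. Truncate each of the two functions at distance $h$ from its centre. The bound \eqref{mass} holds with $d=1$ near both $0$ and $v$, so the rest of the proof is unchanged. In the latter, take $q_1(u)=\chi(u/w)^2\chi((v-u)/w)^2q(u)$. Then $\|q_2\|_1\le Cw$ and $\|(\sqrt{q_1})'\|_2^2\le C/w=C\J$, as required. \qed

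\begin{thebibliography}{99}
\bibitem{Abbe} E. Abbe, T. Bendory, W. Leeb, J. M. Pereira, N. Sharon and A. Singer. Multireference alignment is easier with an aperiodic translation distribution. \emph{IEEE Trans. Inform. Theory} 65 (2019).
\bibitem{BNR} A. S. Bandeira, P. Rigollet and J. Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.
\bibitem{BG} D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56 (2020).
\bibitem{BiG} J. Bigot and S. Gadat. A deconvolution approach to estimation of a common shape in a shifted curves model. \emph{Ann. Statist.} 38 (2010).
\bibitem{BGKM} J. Bigot, S. Gadat, T. Klein and C. Marteau. Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. \emph{Electron. J. Stat.} 7 (2013). arXiv:1105.3625.
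\bibitem{BCJ} S. Brenner Miguel, F. Comte and J. Johannes. Spectral cut-off regularisation for density estimation under multiplicative measurement errors. \emph{Electron. J. Stat.} 15 (2021).
\bibitem{CDT} F. Comte, J. Dedecker and M.-L. Taupin. Adaptive density deconvolution with dependent inputs. \emph{Math. Methods Statist.} 17 (2008).
\bibitem{CD} F. Comte and C. Dion. Nonparametric estimation in a multiplicative censoring model with symmetric noise. \emph{J. Nonparametr. Stat.} 28 (2016).
\bibitem{DM} A. Delaigle and A. Meister. Density estimation with heteroscedastic error. \emph{Bernoulli} 14 (2008).
\bibitem{DFZ} Z. Dou, Z. Fan and H. Zhou. Rates of estimation for high-dimensional multi-reference alignment. arXiv:2205.01847.
\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19 (1991).
\bibitem{HY} P. Hall and Q. Yao. Inference in components of variance models with low replication. \emph{Ann. Statist.} 31 (2003).
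\bibitem{HT} M. Hoffmann and M. Trabs. Dispersal density estimation across scales. arXiv:2108.05279.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{Kot} I. Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20 (1967).
\bibitem{Kulik} R. Kulik. Nonparametric deconvolution problem for dependent sequences. \emph{Electron. J. Stat.} 2 (2008).
\bibitem{LV} T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. \emph{J. Multivariate Anal.} 65 (1998).
\bibitem{THH} Dang Duc Trong, Hoang Van Ha and Thai Phuc Hung. Nonparametric density estimation for stationary processes under multiplicative measurement errors. arXiv:2403.13410 (2024).
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
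\bibitem{Vardi} Y. Vardi. Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. \emph{Biometrika} 76 (1989).
\end{thebibliography}

\end{document}
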